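# Dual-Loco for Arbitrary Convex Losses: Optimal Error Bounds for Any Number of Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-Loco solves an $\ell_2$ penalized estimation problem whose features are split over $K$ workers by exchanging $m$ random features once. Its known guarantee is a relative error of order $\sqrt{Kr\log r/m}$ for smooth losses and data of rank $r$. We prove a bound of order $\sqrt{d/m}$ for every convex loss, every data matrix and every number of workers. Here $d\le r$ measures the degrees of freedom of the problem near its solution. It is at most the effective dimension for smooth losses. For support vector machines with Gaussian projections, it is at most one plus the number of points close to the margin. For Lipschitz losses we obtain a dimension-free rate $m^{-1/4}$. Both rates are optimal in the worst case among one-round methods based on data-independent projections. The proof leaves out one worker at a time and needs no curvature of the loss.

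## 1 Introduction

We study the penalized estimation problem

$$\beta^*=\arg\min_{\beta\in\mathbb R^p}\;J(\beta),\qquad J(\beta):=\sum_{i=1}^n f_i(x_i^\top\beta)+\frac\lambda2\|\beta\|^2. \tag{1}$$

Here $\lambda>0$, the losses $f_i:\mathbb R\to\mathbb R$ are convex, and the $x_i$ are the rows of a matrix $X$ of rank $r$. The columns of $X$ are divided among $K$ workers.

In the Dual-Loco algorithm of Heinze, McWilliams and Meinshausen [1], each worker keeps its own features and replaces all the others by $m$ random features. For smooth losses and blocks of size $\tau=p/K$, Theorem 1 of [1] states that the output $\hat\beta$ satisfies

$$\|\hat\beta-\beta^*\|\le\frac{\varepsilon}{1-\varepsilon}\|\beta^*\|,\qquad \varepsilon=\sqrt{\frac{c_0Kr\log(2r/\delta)}{m}}<1, \tag{2}$$

except with probability $K(\delta+(p-\tau)e^{-r})$.

This bound requires longer messages as workers are added. It is also void when $m<r$, which is the usual situation for data of full rank. The largest experiment in [1] has $m$ far below $\min(n,p)$ and uses the hinge loss, which the theorem does not cover.

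**Our contribution.**

- We bound the relative error by $O(\sqrt{d/m})$ for all convex losses, with no assumption on $X$ (Theorem 1). Neither the error nor the failure probability depends on $K$.
- We bound $d$ for smooth, Lipschitz and hinge losses (Proposition 2). On some problems of rank $n$, this lowers the required projection dimension from order $Kn\log n$ to order $\log n$.
- For smooth losses or low-rank data we prove exponential tails, again free of $K$ (Theorem 3).
- We give lower bounds that match the rates, for any data-independent projection and any local estimation rule (Theorem 4).

The results cover Gaussian and Hadamard projections. The Hadamard projections need one additional set of random signs, without which (2) itself can fail (§3).

## 2 Related work

### 2.1 Distributed estimation

Loco [2] introduced the exchange of random features for ridge regression. Dual-Loco [1] extended it to smooth losses and summed the messages instead of concatenating them. The private variant PriDE [3] again assumes smoothness and depends on the rank. The analyses in [1, 3] bound each worker separately and add up the $K$ bounds, which costs a factor $\sqrt K$. We know of no published guarantee for Dual-Loco that improves on (2).

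### 2.2 Random projections for estimation and optimization

The subsampled randomized Hadamard transform (SRHT) is analysed in [4]. Balabanov et al. [5] showed that a sum of local SRHTs with random signs on both sides is a subspace embedding. We use their signs, with independent sampling at each worker. For ridge regression on one machine, it is known that the effective dimension can replace the rank [6].

**Dual random projections.** Zhang et al. [7] recover $\beta^*$ on one machine from the dual solution of a projected problem. They treat smooth losses, and data that has low rank or meets further structural assumptions. Yang et al. [8] allow non-smooth losses. To do so they add an $\ell_1$ penalty to the dual, and assume a sparse dual solution and a restricted eigenvalue condition. We need none of these.

Lacotte and Pilanci [9] study the data-dependent sketch $XX^\top\Omega$ for smooth and non-smooth losses. This is a different algorithm, although its sketch can also be summed over workers. Its error is governed by the tail of the spectrum of $X$, and can be smaller than what data-independent projections allow. Our bound can be small when the spectrum is flat (§5).

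Our proofs use several established ideas: expected Moreau envelopes as a measure of complexity [10], localization of convex problems [11], and leave-one-out stability [12]. The counting identity that removes $K$ is of the kind underlying the Efron–Stein inequality [13].

## 3 The Dual-Loco algorithm

Write $X=[X_1,\dots,X_K]$, where $X_k$ has $\tau_k$ columns. The partition is arbitrary. We normalize the dual to agree with (1), and $f_i^*$ denotes the convex conjugate.

> **Algorithm 1** (Dual-Loco [1]). Each worker $k$, in parallel:
>
> 1. Draws $\Pi_k\in\mathbb R^{\tau_k\times m}$ independently and sends $X_k\Pi_k$.
> 2. Forms $\bar X_k=\big[X_k,\ \sum_{l\ne k}X_l\Pi_l\big]$.
> 3. Finds $\tilde\alpha_k\in\arg\min_\alpha\ \sum_if_i^*(\alpha_i)+\frac1{2\lambda}\|\bar X_k^\top\alpha\|^2$.
> 4. Returns $\hat\beta_k=-X_k^\top\tilde\alpha_k/\lambda$.
>
> The output is $\hat\beta=(\hat\beta_1,\dots,\hat\beta_K)$.

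A minimizer exists in Step 3, and $\hat\beta_k$ does not depend on which one is chosen (Lemma 5). We consider two kinds of projection.

**Gaussian.** The entries of $\Pi_k$ are independent $N(0,1/m)$ variables.

**Hadamard.** Here $\Pi_k=m^{-1/2}\mathbf D_k\mathbf H_k\mathbf S_k\mathbf D_k'$, with independent factors. The matrix $\mathbf H_k$ consists of the first $\tau_k$ rows of the $\pm1$ Walsh–Hadamard matrix of order $2^{\lceil\log_2\tau_k\rceil}$. The matrix $\mathbf S_k$ selects $m$ columns uniformly with replacement. The matrices $\mathbf D_k$ and $\mathbf D_k'$ are diagonal with independent uniform signs.

**Why the second set of signs is needed.** The SRHT in [1] omits $\mathbf D_k'$, so its first row is $\pm m^{-1/2}(1,\dots,1)$. Take $K=3$, $\lambda=1$ and $n=r$. Let $x_1$ be the indicator of the first features of the three blocks. For $i\ge2$, let $x_i$ be the indicator of the $i$th feature of block 1. Use $f_i(t)=\frac12(t-y_i)^2$, or its Huber version, with $y=(1,0,\dots,0)$.

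Then $\beta^*=x_1/4$. The first worker's Gram matrix is diagonal, and its first entry is $1+(\pm1\pm1)^2$ instead of $3$. Its first coefficient is therefore $1/2$ or $1/6$, so the relative error always exceeds $0.19$. Yet with $m=\tau$, $r=\lceil2\log p\rceil$ and $\delta=0.01$, the bound (2) tends to zero. Thus (2) can fail for a prescribed partition. The proof of the summed row sampling lemma in [1] drops cross terms between blocks that need not vanish.

## 4 Dual-Loco Approximation Error

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, and $\zeta\sim N(0,I_p)$. We assume $m\ge2$ and $\beta^*\ne0$. If $\beta^*=0$, Lemma 5 gives $\hat\beta=0$.

We measure complexity by how much the optimal value of (1) changes when the penalty is centred at a random point.

**Definition 1 (Degrees of freedom).** For $z\in\mathbb R^p$ let

$$\mathcal E(z)=\frac2\lambda\Big[\min_\beta\Big\{\sum_if_i(x_i^\top\beta)+\frac\lambda2\|\beta-z\|^2\Big\}-J(\beta^*)\Big]+2z^\top\beta^*.$$

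For $\sigma>0$ define $D(\sigma)=\sigma^{-2}\,\mathbb E\,\mathcal E(\sigma\zeta)$ and

$$\bar D(\sigma)=\min\big\{\operatorname{tr}A+s/\sigma^2:\ 0\preceq A\preceq I,\ s\ge0,\ \mathcal E(z)\le z^\top Az+s\ \text{ for all }z\big\}.$$

Taking expectations shows that $D\le\bar D$. Neither quantity depends on the partition. For ridge regression with $f_i(t)=\frac12(t-y_i)^2$, both equal the classical degrees of freedom $\operatorname{tr}[X^\top X(X^\top X+\lambda I)^{-1}]$.

**Theorem 1 (Error bound for arbitrary convex losses).** *Let the convex losses, the matrix $X$, the number of workers and the partition be arbitrary. Let $\delta\in(0,1)$, $d\ge1$ and $\sigma=64\|\beta^*\|/(\delta\sqrt m)$. Suppose that one of the following holds:*

- *the projections are Gaussian, $d\ge D(\sigma)$ and $m\ge C\delta^{-2}d$;*
- *the projections are Hadamard, $d\ge\bar D(\sigma)$ and $m\ge C\delta^{-2}(d+\log m)\log m$.*

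*Then with probability at least $1-\delta$,*

$$\|\hat\beta-\beta^*\|\le\sigma\sqrt{2d}\le\frac{91}{\delta}\sqrt{\frac dm}\,\|\beta^*\|. \tag{3}$$

*Proof.* Put $\rho=\sigma\sqrt d$. Lemma 6 gives $\mathbb P(\|\hat\beta-\beta^*\|>\sqrt2\rho)\le4\Gamma(\rho)/\rho^2$, where $\Gamma(\rho)$ is the expected supremum of a localized random process. By Lemma 7,

$$\frac{4\Gamma(\rho)}{\rho^2}\le\frac{32\|\beta^*\|}{\sigma\sqrt m}+C\eta_2=\frac\delta2+C\eta_2.$$

Here $\eta_2^2\le3d/m$ for Gaussian projections, and $\eta_2^2\le16(d+\log m)(\log m)/m$ for Hadamard projections. The condition on $m$ makes the last term at most $\delta/2$. ∎

The next result supplies values of $d$. For $0<\mu<\infty$ let $d_\mu=\operatorname{tr}[X^\top X(X^\top X+\frac\lambda\mu I)^{-1}]$, which is at most $r$. Set $d_\infty=r$.

**Proposition 2 (Bounds on the degrees of freedom).** *For every $\sigma>0$:*

*(a) For any convex losses, $\bar D(\sigma)\le r$.*

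*(b) If each $f_i'$ is $\mu$-Lipschitz, then $\bar D(\sigma)\le d_\mu$.*

*(c) If each $f_i$ is $L_i$-Lipschitz, then $\bar D(\sigma)\le4w/\sigma$, where $w:=\lambda^{-1}\sum_iL_i\|x_i\|\ge\|\beta^*\|$.*

*(d) If $f_i(t)=(1-y_it)_+$ with $y_i=\pm1$ and $\|x_i\|\le1$, then*

$$D(\sigma)\le1+\#\Big\{i:\ |1-y_ix_i^\top\beta^*|\le\sigma\sqrt{2\log\big(1+\tfrac n{\lambda\sigma}\big)}\Big\}.$$

*Proof.* See Appendix A. ∎

In cases (a) and (b), the dependence on $\delta$ can be made logarithmic.

**Theorem 3 (Exponential tails).** *Suppose that each $f_i'$ is $\mu$-Lipschitz, or take $\mu=\infty$ and assume only convexity. Let $\delta\in(0,1)$, $d=\max\{1,d_\mu\}$, $t=\log(8/\delta)$ and $\Lambda=t+\log m$. For every $K$ and every partition, with probability at least $1-\delta$,*

$$\frac{\|\hat\beta-\beta^*\|}{\|\beta^*\|}\le\begin{cases}C\sqrt{(d+t)/m}&\text{for Gaussian projections with } m\ge C(d+t),\\[2pt] C\sqrt{(d+t\Lambda)/m}&\text{for Hadamard projections with } m\ge C(d+\Lambda)\Lambda.\end{cases}$$

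*Proof.* See Appendix A. ∎

For $K\ge2$ and $m\le\tau$, the probability bound attached to (2) is void unless $r>\log m$. In that range, and at fixed confidence, Theorem 3 gives $O(\sqrt{r/m})$ for both projections. This gains a factor $\sqrt{K\log r}$ over (2) even before the rank is replaced by $d_\mu$.

The rate cannot be improved by choosing another data-independent projection or another local solver.

**Theorem 4 (Lower bound).** *Let $K\ge2$ and $1\le d\le m$ be integers, let $\lambda=1$, and index $n=d+1$ observations by $0,\dots,d$. Fix one of two families of losses, where $1\le i\le d$:*

$$f_0(t)=\tfrac12(t-1)^2,\ \ f_i(t)=\tfrac12t^2,\qquad\text{or}\qquad f_0(t)=|t-1|,\ \ f_i(t)=\frac{|t|}{8\sqrt m}.$$

*Let the block size $\tau$ be sufficiently large. Let $\Pi_1,\dots,\Pi_K\in\mathbb R^{\tau\times m}$ have any joint law that does not depend on $X$. Let $\hat\beta_1$ be any randomized function of $X_1$ and all pairs $(\Pi_k,X_k\Pi_k)$. Then there is a matrix $X$ for which, with probability at least $0.15$,*

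$$\|\hat\beta-\beta^*\|\ge\frac1{230}\sqrt{\frac dm}\,\|\beta^*\|.$$

*For the second family, this $X$ also satisfies $\frac12\le\|\beta^*\|\le1$ and $w\le2(1+d/\sqrt m)$.*

*Proof.* See Appendix C. ∎

These instances have $\bar D\le r\le d+1$. Hence (3) is optimal in the worst case, up to a constant, for each fixed $\delta<0.15$.

## 5 Implementation and Examples

**Implementation details.** The algorithm does not need to know $\sigma$ or $d$. The additional signs cost $O(nm)$ operations per worker and no communication.

For general convex losses, high confidence can be obtained by the standard median device [14]. Run $\lceil8\log(1/\delta)\rceil$ independent copies in the same round, and let $\varrho$ be the bound (3) at failure probability $1/4$. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the outputs are within $\varrho$ of $\beta^*$. Select the output that is the centre of the smallest ball containing a majority of the outputs. That ball has radius at most $2\varrho$ and contains an accurate output, so the selected one has error at most $3\varrho$.

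**Lipschitz losses.** Take $d=4w/\sigma$ in Theorem 1. With probability at least $1-\delta$,

$$\|\hat\beta-\beta^*\|^2\le\frac{512\,w\,\|\beta^*\|}{\delta\sqrt m}. \tag{4}$$

This holds for Gaussian projections once $m\ge C\big(w/(\delta\|\beta^*\|)\big)^2$. For Hadamard projections the condition has an extra factor $\log^2m$. These conditions also ensure $d\ge1$.

For an average of $1$-Lipschitz losses with $\|x_i\|\le1$, we have $w\le1/\lambda$. The bound (4) then involves none of $n$, $p$, $r$ and $K$. It covers the hinge, absolute and quantile losses. Theorem 4 with $\sqrt m\le d\le m$ gives squared error at least $c\,w\|\beta^*\|/\sqrt m$, so the rate $m^{-1/4}$ is optimal for the class of Lipschitz losses.

**Support vector machines.** Proposition 2(d) counts only points near the margin. Points that violate the margin by a large amount are support vectors, but they are not counted.

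As an example, let $p=n$, $\lambda=1/18$ and $y_i=1$. With $e_i$ the standard basis vectors, take

$$x_1=e_1/3,\qquad x_2=e_2/3,\qquad x_i=(2e_1+e_i)/3\quad(i\ge3).$$

Then $\beta^*=3(e_1+e_2)$. Indeed, the first two points lie on the margin, the others have $x_i^\top\beta^*=2$, and $\lambda\beta^*=\frac12x_1+\frac12x_2$.

This matrix has rank $n$, and $n-2$ of its singular values equal $1/3$. For fixed $\delta$, however, $D(\sigma)\le3$ as soon as $m$ exceeds a constant multiple of $\log n$. From that point on, Gaussian Dual-Loco has relative error $O(m^{-1/2})$ for any number of workers. A bound of the form (2) would require $m$ of order $Kn\log n$.

## 6 Conclusions and further work

The error of Dual-Loco is controlled by the degrees of freedom of the problem per random feature. This holds for any convex loss and any number of workers, and the rates are optimal in the worst case for data-independent projections.

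Two questions remain open. For general convex losses, we obtain logarithmic dependence on $1/\delta$ only by repetition, and we do not know whether a single run achieves it. We also have not determined whether $D$ can replace $\bar D$ for Hadamard projections.

# Supplementary Information

## A Supplementary Results

Stack the $\Pi_k$ into $\Pi\in\mathbb R^{p\times m}$, and let $P_k$ be the coordinate projection onto block $k$. Define

$$G=\Pi\Pi^\top-I,\qquad G_k=(I-P_k)G(I-P_k),$$

$$N_k=G-G_k=P_kG+GP_k-P_kGP_k.$$

Then $\bar X_k\bar X_k^\top=X(I+G_k)X^\top$ and $I+G_k\succeq P_k$. For $\epsilon\in\{\pm1\}^K$, put $U_\epsilon=\sum_k\epsilon_kP_k$. Averaging over uniform signs gives

$$\sum_kP_kGP_k=\mathbb E_\epsilon\,U_\epsilon GU_\epsilon. \tag{5}$$

Let $\ell(\beta)=\lambda^{-1}\sum_if_i(x_i^\top\beta)$. By optimality, $\beta^*=-X^\top\alpha^*/\lambda$ for some $\alpha_i^*\in\partial f_i(x_i^\top\beta^*)$. Define the remainder

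$$\begin{aligned}R(v)&=\ell(\beta^*+v)-\ell(\beta^*)+v^\top\beta^*\\&=\frac1\lambda\sum_i\big[f_i(x_i^\top\beta^*+x_i^\top v)-f_i(x_i^\top\beta^*)-\alpha_i^*x_i^\top v\big].\end{aligned} \tag{6}$$

It is convex and nonnegative, and $R(0)=0$. Expanding the square in Definition 1 gives

$$\mathcal E(z)=\min_v\big\{2R(v)+\|v-z\|^2\big\}. \tag{7}$$

**Definition 2.** For $u\in\mathbb R^p$ and a symmetric matrix $M$, let

$$V(u)=\|u\|^2+2R^*(-u),\qquad q_M(u)=2u^\top M\beta^*+u^\top Mu,\qquad\Psi_M=V+q_M.$$

For $\rho>0$, let $T_\rho=\{u:V(u)\le\rho^2\}$ and $\Gamma(\rho)=\mathbb E\sup_{u\in T_\rho}|q_G(u)|$.

The function $V$ is closed and convex, with $V(0)=0$ and $V(u)\ge\|u\|^2$. Hence $T_\rho$ is compact and convex, contains $0$, and lies in the ball of radius $\rho$. The function $\Psi_M$ is convex whenever $I+M\succeq0$.

**Lemma 5 (Local problems).** *The functions $\Psi_G$ and $\Psi_{G_k}$ attain their minima. Every minimizer $u$ of $\Psi_{G_k}$ satisfies $P_ku=P_k(\hat\beta-\beta^*)$.*

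*Proof.* The losses are finite, so Fenchel duality [15, Corollary 31.2.1] shows that the minimum in Step 3 is attained. By [15, Theorem 16.3],

$$\ell^*(-b)=\min\Big\{\lambda^{-1}\sum_if_i^*(\alpha_i):\ b=-X^\top\alpha/\lambda\Big\}.$$

Thus $b=-X^\top\tilde\alpha_k/\lambda$ minimizes $2\ell^*(-b)+b^\top(I+G_k)b$, and its $k$th block is $\hat\beta_k$.

By (6), $R^*(-u)=\ell^*(-\beta^*-u)+u^\top\beta^*+\text{const}$. Substituting $b=\beta^*+u$ therefore turns this objective into $\Psi_{G_k}(u)+\text{const}$. Since $\Psi_{G_k}(u)-\|P_ku\|^2$ is convex, all minimizers have the same $P_ku$. Existence for $\Psi_G$ follows in the same way, with $X\Pi$ in place of $\bar X_k$. ∎

The next lemma is the main step. It compares every worker with a single reference problem in which all features are projected. Each worker's objective is a conditional expectation of the reference objective. The $K$ differences add up to a process whose expected supremum is at most $3\Gamma(\rho)$.

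**Lemma 6 (Leaving out one worker).** *Suppose that the $\Pi_k$ are independent, that $\Pi_k$ and $-\Pi_k$ have the same law, and that $\mathbb E\,\Pi_k\Pi_k^\top=I$. Then for every $\rho>0$,*

$$\mathbb P\big(\|\hat\beta-\beta^*\|>\sqrt2\rho\big)\le4\Gamma(\rho)/\rho^2.$$

*Proof.* Let $u_0$ minimize $\Psi_G$ over $T_\rho$, and let $u_k$ minimize $\Psi_{G_k}$ over $T_\rho$. Choose the minimizer of least norm in each case. Then $u_k$ is a bounded measurable function of $(\Pi_l)_{l\ne k}$. For $k\ge1$ put

$$\begin{aligned}Y_k&=\big[\Psi_G(u_k)-\Psi_G(u_0)\big]+\big[\Psi_{G_k}(u_0)-\Psi_{G_k}(u_k)\big]\\&=q_{N_k}(u_k)-q_{N_k}(u_0).\end{aligned}$$

Both brackets are nonnegative. Let $Y=\sum_kY_k$ and $Z=\sup_{T_\rho}|q_G|$.

*Step 1: deterministic bounds.* The function $\Psi_{G_k}(u)-\|P_ku\|^2$ is convex, and $u_k$ minimizes $\Psi_{G_k}$ over a convex set that contains $u_0$. The second bracket is therefore at least $\|P_k(u_k-u_0)\|^2$, which gives

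$$\sum_k\|P_k(u_k-u_0)\|^2\le Y. \tag{8}$$

Also $\Psi_G(u_0)\le\Psi_G(0)=0$, and so $\Psi_G(u_k)\le Y_k$. Since $V=\Psi_G-q_G$,

$$V(u_0)\le Z,\qquad V(u_k)\le Y+Z\quad\text{for all }k. \tag{9}$$

*Step 2: the expectation of $Y$.* The hypotheses give $\mathbb E[N_k\mid(\Pi_l)_{l\ne k}]=0$. As $q_M$ is linear in $M$, it follows that $\mathbb E\,q_{N_k}(u_k)=0$. By (5),

$$\sum_kN_k=2G-\mathbb E_\epsilon U_\epsilon GU_\epsilon.$$

Each $U_\epsilon GU_\epsilon$ has the same law as $G$. Therefore

$$\mathbb EY=-\mathbb E\,q_{\sum_kN_k}(u_0)\le2\,\mathbb EZ+\mathbb E_\epsilon\mathbb E\sup_{T_\rho}|q_{U_\epsilon GU_\epsilon}|=3\Gamma(\rho).$$

*Step 3: removing the constraint.* By Markov's inequality, $Y+Z<\rho^2$ with probability at least $1-4\Gamma(\rho)/\rho^2$. On this event, (9) gives $V(u_k)<\rho^2$ for all $k$ simultaneously.

For any $u$ with $V(u)<\infty$, a short initial part of the segment from $u_k$ to $u$ then lies in $T_\rho$. Convexity gives $\Psi_{G_k}(u)\ge\Psi_{G_k}(u_k)$, so $u_k$ is an unconstrained minimizer. By Lemma 5,

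$$\hat\beta-\beta^*=\sum_kP_ku_k=u_0+\sum_kP_k(u_k-u_0).$$

The terms of the last sum are orthogonal. By (8) and (9), $\|\hat\beta-\beta^*\|\le\sqrt Z+\sqrt Y<\sqrt2\rho$. ∎

Both kinds of projection satisfy the hypotheses of Lemma 6. It remains to bound $\Gamma$. Given $d\ge1$ and $t\ge2$, put $\Lambda=t+\log m$ and define

$$\eta_t=\xi_t=\sqrt{\frac{d+t}m}\quad\text{(Gaussian)},\qquad \eta_t=\sqrt{\frac{(d+\Lambda)\Lambda}m},\quad \xi_t=\sqrt{\frac{d+t\Lambda}m}\quad\text{(Hadamard)}.$$

Write $\omega(T)=\mathbb E\sup_{u\in T}u^\top\zeta$ for the Gaussian width, and $\|W\|_{L_t}=(\mathbb E\|W\|^t)^{1/t}$.

**Lemma 7 (Localized process).** *Let $\sigma>0$, $d\ge1$, $\rho=\sigma\sqrt d$ and $\eta_2\le1$. Assume $d\ge D(\sigma)$ in the Gaussian case and $d\ge\bar D(\sigma)$ in the Hadamard case. Then*

$$\Gamma(\rho)\le8\rho\|\beta^*\|\sqrt{d/m}+C\rho^2\eta_2.$$

*Proof.* For any $u,v,z$, the Fenchel–Young inequality gives

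$$-2u^\top z=2u^\top(v-z)-2u^\top v\le\|u\|^2+\|v-z\|^2+2R^*(-u)+2R(v).$$

Minimizing over $v$ and using (7), we obtain

$$-2u^\top z\le\rho^2+\mathcal E(z)\qquad\text{for all }u\in T_\rho,\ z\in\mathbb R^p. \tag{10}$$

*Gaussian case.* Put $z=\sigma\zeta$ in (10), and take the supremum over $u$ and then the expectation. This gives $2\sigma\omega(T_\rho)\le2\rho^2$, that is, $\omega(T_\rho)\le\rho\sqrt d$. By (12) in Appendix B, $\mathbb E\sup_{T_\rho}|u^\top Gu|\le C\rho^2\eta_2$.

For the linear term, let $b=\beta^*/\|\beta^*\|$ and $g=\Pi^\top b$. Then

$$Gb=(\|g\|^2-1)b+(I-bb^\top)\Pi g.$$

Given $g$, the last term has the law of $m^{-1/2}\|g\|(I-bb^\top)\zeta$. By Jensen's inequality, and because $0\in T_\rho$,

$$\mathbb E\sup_{T_\rho}|u^\top(I-bb^\top)\zeta|\le\mathbb E\sup_{T_\rho}|u^\top\zeta|\le2\omega(T_\rho).$$

Since $\|g\|^2$ has mean $1$ and variance $2/m$, we conclude that

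$$\mathbb E\sup_{T_\rho}|u^\top Gb|\le\rho\sqrt{2/m}+2\rho\sqrt{d/m}\le4\rho\sqrt{d/m}.$$

*Hadamard case.* Let $(A,s)$ attain $\bar D(\sigma)$, so that $\operatorname{tr}A\le d$ and $s\le\rho^2$. By (10), every $u\in T_\rho$ satisfies $-2u^\top z-z^\top Az\le2\rho^2$ for all $z$. Maximizing over $z$ shows that $u=A^{1/2}h$ for some $h$ with $\|h\|\le\sqrt2\rho$. Hence

$$\Gamma(\rho)\le2\sqrt2\,\rho\,\mathbb E\|A^{1/2}G\beta^*\|+2\rho^2\,\mathbb E\|A^{1/2}GA^{1/2}\|.$$

Now apply Lemma 8 in Appendix B with $t=2$, and note that $2\sqrt6<8$. ∎

**Proof of Proposition 2.** (a) Let $Q$ be the orthogonal projection onto the row space of $X$. Take $v=(I-Q)z$ in (7). Then $R(v)=0$, so $\mathcal E(z)\le z^\top Qz$.

For (b) and (c) we use the following consequence of (7). If $H\succeq0$ and $2R(v)\le v^\top Hv+s$ for all $v$, then

$$\mathcal E(z)\le z^\top H(I+H)^{-1}z+s.$$

(b) Take $H=\mu X^\top X/\lambda$ and $s=0$.

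(c) We have $|\alpha_i^*|\le L_i$, which gives $\|\beta^*\|\le w$. Omitting zero rows, (6) yields

$$2R(v)\le\frac4\lambda\sum_iL_i|x_i^\top v|\le\frac2\lambda\sum_iL_i\Big(\sigma\|x_i\|+\frac{(x_i^\top v)^2}{\sigma\|x_i\|}\Big).$$

This has the required form, with $s=2w\sigma$ and $\operatorname{tr}H=2w/\sigma$. So $\bar D(\sigma)\le4w/\sigma$.

(d) Let $\gamma_i=|1-y_ix_i^\top\beta^*|$, and let $\mathcal I$ be the set of indices counted in the statement. Let $Q$ project onto the span of $\{x_i:i\in\mathcal I\}$. Take $z=\sigma\zeta$ and $v=\sigma(I-Q)\zeta$ in (7).

The brackets in (6) vanish for $i\in\mathcal I$. For $i\notin\mathcal I$, the bracket equals $(\pm x_i^\top v-\gamma_i)_+$ with a fixed sign, and $x_i^\top v$ is a centred Gaussian of variance at most $\sigma^2$. Its expectation is at most $\sigma(2\pi)^{-1/2}e^{-\gamma_i^2/(2\sigma^2)}$, and the exponential is at most $\lambda\sigma/n$. Summing gives

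$$\mathbb E\,\mathcal E(\sigma\zeta)\le\sigma^2|\mathcal I|+2\sigma^2/\sqrt{2\pi}\le\sigma^2(|\mathcal I|+1).\qquad∎$$

**Proof of Theorem 3.** Let $\mathcal R$ be the row space of $X$. Since $R$ is constant along $\ker X$, we have $V=\infty$ outside $\mathcal R$. For finite $\mu$, let $H=\mu X^\top X/\lambda$ and $A=H(I+H)^{-1}$. For $\mu=\infty$, let $A$ be the projection onto $\mathcal R$. In both cases $\|A\|\le1$ and $\operatorname{tr}A\le d$.

The function $\phi(z)=V(A^{1/2}z)-\|z\|^2$ is convex on $\mathcal R$. This is immediate for $\mu=\infty$. For finite $\mu$, the function $R(H^{-1/2}\,\cdot)$ has a $1$-Lipschitz gradient on $\mathcal R$, so its conjugate is $1$-strongly convex. Thus $2R^*(-u)-u^\top H^{-1}u$ is convex, and the claim follows from $A^{-1}=I+H^{-1}$ on $\mathcal R$.

*Step 1: perturbation.* Write $\tilde M=A^{1/2}MA^{1/2}$. If $z\in\mathcal R$ and $A^{1/2}z$ minimizes a convex $\Psi_M$, then

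$$-2z-2A^{1/2}M(\beta^*+A^{1/2}z)\in\partial\phi(z).$$

Let $z'$ correspond to $M'$ in the same way. Monotonicity of $\partial\phi$ gives

$$(z-z')^\top(I+\tilde M)(z-z')\le-(z-z')^\top A^{1/2}(M-M')(\beta^*+A^{1/2}z').$$

If $\|\tilde M\|\le1/2$, it follows that

$$\|z-z'\|\le2\big\|A^{1/2}(M-M')(\beta^*+A^{1/2}z')\big\|. \tag{11}$$

Let $z_0$ correspond to $G$ and $z_k$ to $G_k$. Define

$$a_0=\|A^{1/2}G\beta^*\|,\quad a_1^2=\sum_k\|A^{1/2}N_k\beta^*\|^2,\quad b_0=\|\tilde G\|,\quad b_1^2=\Big\|\sum_k\tilde N_k^2\Big\|.$$

Suppose that $b_0+b_1\le1/2$. Then $\|\tilde G_k\|\le1/2$ for every $k$. Applying (11) with $(M,M')=(G,0)$ and $z'=0$ gives $\|z_0\|\le2a_0$. Applying it with $(G_k,G)$ gives

$$\Big(\sum_k\|z_k-z_0\|^2\Big)^{1/2}\le2a_1+2b_1\|z_0\|\le2a_1+2a_0.$$

By Lemma 5, $\hat\beta-\beta^*=A^{1/2}z_0+\sum_kP_kA^{1/2}(z_k-z_0)$. Hence $\|\hat\beta-\beta^*\|\le4a_0+2a_1$.

*Step 2: moments.* Let $N_\epsilon=\sum_k\epsilon_kN_k$. Then

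$$a_1^2=\mathbb E_\epsilon\|A^{1/2}N_\epsilon\beta^*\|^2,\qquad b_1^2\le\mathbb E_\epsilon\|\tilde N_\epsilon\|^2.$$

By (5),

$$N_\epsilon=U_\epsilon G+GU_\epsilon-\mathbb E_{\epsilon'}U_\epsilon U_{\epsilon'}GU_{\epsilon'}.$$

For fixed signs, each of the three terms is $G$ multiplied on both sides by fixed orthogonal matrices. Such factors preserve the hypotheses of Lemma 8. Since $t\ge2$, the inequalities of Jensen and Minkowski give

$$\|4a_0+2a_1\|_{L_t}\le C\xi_t\|\beta^*\|,\qquad\|b_0+b_1\|_{L_t}\le C\eta_t.$$

Each of these two variables exceeds $e$ times its bound with probability at most $e^{-t}=\delta/8$. The condition on $m$ ensures $eC\eta_t\le1/2$, which completes the proof. ∎

## B Moments of Summed Random Features

We use three published inequalities. In the last two, the $\epsilon_j$ are independent uniform signs.

**(F1)** [16, Theorem 1.4]. Let $\Pi$ be Gaussian, let $T$ lie in the ball of radius $\rho$, and put $W=\sup_{u\in T}\big|\|\Pi^\top u\|-\|u\|\big|$. For $s\ge1$, we have $W\le C(\omega(T)+s\rho)/\sqrt m$ with probability at least $1-e^{-s^2}$.

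**(F2)** [17, Theorem 2.1]. For a fixed matrix $B$ and $s\ge0$,

$$\mathbb P\big(\|B\epsilon\|>\|B\|_F+s\|B\|\big)\le2e^{-cs^2}.$$

**(F3)** Rudelson's inequality [18], which follows in this form from [19, Theorem 1] applied in the span of the $v_j$. For fixed vectors $v_1,\dots,v_m$ and $t\ge2$,

$$\Big\|\sum_j\epsilon_jv_jv_j^\top\Big\|_{L_t}\le C\sqrt{t+\log m}\ \max_j\|v_j\|\ \Big\|\sum_jv_jv_j^\top\Big\|^{1/2}.$$

In the setting of (F1), $|u^\top Gu|\le2\rho W+W^2$ on $T$. If $\omega(T)\le\rho\sqrt d$ and $m\ge d+t$, integrating the tail bound gives

$$\Big\|\sup_{u\in T}|u^\top Gu|\Big\|_{L_t}\le C\rho^2\sqrt{(d+t)/m}. \tag{12}$$

**Lemma 8 (Summed random features).** *Let $d\ge1$, $t\ge2$ and $\eta_t\le1$. Let $B,B'$ be fixed matrices with $p$ rows, spectral norm at most $1$ and Frobenius norm at most $\sqrt d$. Let $b$ be a fixed unit vector. For both kinds of projection,*

$$\|B^\top GB'\|_{L_t}\le C\eta_t,\qquad\|B^\top Gb\|_{L_t}\le C\xi_t,\qquad\|B^\top Gb\|_{L_2}\le\sqrt{3d/m}.$$

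*Proof.* The matrix $[B,B']/\sqrt2$ meets the same norm conditions, so it suffices to prove the first bound for $B'=B$. The vector $b$ also meets these conditions. For Gaussian projections, the first two bounds now follow from (12), with $T$ the image of the unit ball under $B$.

Let $g_1,\dots,g_m$ be the columns of $\sqrt m\,\Pi$, so that $G=\frac1m\sum_j(g_jg_j^\top-I)$. In the Hadamard case they have two properties.

1. Given $\mathbf D_1,\dots,\mathbf D_K$, the $g_j$ are independent with second moment matrix $I$. Within a block this holds because the rows of $\mathbf H_k$ are orthogonal. Between blocks it holds because of the signs $\mathbf D_k'$.
2. Unconditionally, each $g_j$ is uniform on $\{\pm1\}^p$.

Put $v_j=B^\top g_j$ and $s_j=b^\top g_j$. For both kinds of projection, the vectors $s_jv_j-B^\top b$ are centred and uncorrelated. Moreover $\mathbb E(h^\top g_j)^4\le3\|h\|^4$ for every fixed $h$. Applying Cauchy–Schwarz to each column of $B$ gives the third bound:

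$$\mathbb E\|B^\top Gb\|^2\le\frac1m\mathbb E\,s_1^2\|v_1\|^2\le\frac{3d}m.$$

It remains to prove the first two bounds in the Hadamard case. Property 2, (F2) and a union bound give

$$\big\|\max_j\|v_j\|\big\|_{L_{2t}}\le C\sqrt{d+\Lambda},\qquad\big\|\max_j|s_j|\big\|_{L_{2t}}\le C\sqrt\Lambda. \tag{13}$$

Let $\kappa=\|B^\top GB\|_{L_t}$, which is finite. Symmetrize conditionally, using property 1, and then apply (F3), Cauchy–Schwarz and (13). This yields

$$\kappa\le\frac2m\Big\|\sum_j\epsilon_jv_jv_j^\top\Big\|_{L_t}\le C\sqrt{\frac\Lambda m}\,\sqrt{d+\Lambda}\,\sqrt{1+\kappa}=C\eta_t\sqrt{1+\kappa}.$$

As $\eta_t\le1$, we get $\kappa\le C\eta_t$. Applying this to $B$ and to $b$ also shows that

$$\Big\|\frac1m\sum_jv_jv_j^\top\Big\|_{L_t}\le C,\qquad\Big\|\frac1m\sum_js_j^2\Big\|_{L_t}\le C. \tag{14}$$

For the second bound, conditional symmetrization gives $\|B^\top Gb\|_{L_t}\le\frac2m\|\sum_j\epsilon_js_jv_j\|_{L_t}$. By (F2), the $L_t$ norm of the sum over the signs alone is at most

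$$\max_j\|v_j\|\Big(\sum_js_j^2\Big)^{1/2}+C\sqrt t\,\max_j|s_j|\,\Big\|\sum_jv_jv_j^\top\Big\|^{1/2}.$$

Cauchy–Schwarz with (13) and (14) gives $\|B^\top Gb\|_{L_t}\le C(\sqrt{d+\Lambda}+\sqrt{t\Lambda})/\sqrt m\le C\xi_t$. ∎

## C Proof of the Lower Bound

**Proof of Theorem 4.** We use Assouad's method [20]. Put $h=1/(8\sqrt m)$. Let $\theta\in\mathbb R^{d+1}$ have $\theta_0=0$ and independent uniform coordinates $\theta_i\in\{\pm h\}$ for $i\ge1$. Define

$$\Sigma_\theta=I+e_0\theta^\top+\theta e_0^\top.$$

Since $\|\theta\|\le1/8$, we have $\Sigma_\theta\succeq\frac12I$. Let $X_1=[I_{d+1},0]$, let $X_2$ have independent $N(0,\Sigma_\theta/\tau)$ columns, and let all other blocks be zero.

*Step 1: the solution determines $\theta$.* Put $a=(XX^\top+I)^{-1}e_0$ for the squared losses and $a=(XX^\top)^{-1}e_0$ for the absolute losses. As $\tau\to\infty$, we have $XX^\top\to I+\Sigma_\theta$ in probability. Hence

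$$a\to\frac{\nu e_0-\theta}{\nu^2-\|\theta\|^2},$$

with $\nu=3$ and $\nu=2$ respectively. For large $\tau$, the following event therefore has probability at least $0.95$:

$$\tfrac14\le a_0\le1,\qquad\tfrac h{10}\le-a_i\operatorname{sign}\theta_i\le h\ \ \text{for all }i\ge1,\qquad\max_i\|x_i\|\le2. \tag{15}$$

On this event, $\beta^*=X^\top a$ for both families. For the squared losses this is the ridge formula. For the absolute losses, $XX^\top a=e_0$ places every loss at its kink, and (15) shows that $-a_i$ is a subgradient there.

The first $d+1$ coordinates of $\beta^*$ thus equal $a$. Furthermore $\|\beta^*\|^2=a^\top XX^\top a\le a_0\le1$. For the absolute losses, $\|\beta^*\|^2=a_0\ge1/4$ and $w\le2(1+dh)$.

*Step 2: the messages do not determine $\theta$.* Condition on the projections. Choose $O\in\mathbb R^{\tau\times m}$ with orthonormal columns whose span contains the range of $\Pi_2$. Everything that worker 1 observes is then a function of $\sqrt\tau X_2O$, whose $m$ columns are independent $N(0,\Sigma_\theta)$ vectors.

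Suppose that $\theta$ and $\theta'$ differ in one coordinate. Then $\Delta=\Sigma_\theta-\Sigma_{\theta'}$ has $\|\Delta\|_F^2=8h^2$. The Kullback–Leibler divergence between the two samples is at most its symmetrized version,

$$\frac m2\operatorname{tr}\big(\Delta\Sigma_{\theta'}^{-1}\Delta\Sigma_\theta^{-1}\big)\le2m\|\Delta\|_F^2=\frac14.$$

By Pinsker's inequality, any guess of $\operatorname{sign}\theta_i$ is wrong with probability at least $\frac12(1-8^{-1/2})>0.3$. The expected fraction of wrong guesses thus exceeds $0.3$. Consequently, at least $d/8$ guesses are wrong with probability at least $(0.3-\frac18)/\frac78=0.2$.

*Step 3: conclusion.* Guess $\operatorname{sign}\theta_i$ by minus the sign of the corresponding coordinate of $\hat\beta_1$, breaking ties arbitrarily. On the event (15), each wrong guess contributes at least $h^2/100$ to the squared error. With probability at least $0.15$, therefore, (15) holds and

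$$\|\hat\beta-\beta^*\|^2\ge\frac d8\cdot\frac{h^2}{100}=\frac d{51200\,m}\ge\frac{d}{230^2\,m}\|\beta^*\|^2.$$

Averaging over $(\theta,X)$ produces a fixed $X$ that satisfies (15) and for which this inequality holds with probability at least $0.15$. ∎
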